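# INTEGRABLE CONSTRAINT QUALIFICATIONS AND METRIC SUBREGULARITY OF GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that a convex generalized equation is metrically subregular exactly when the strong basic constraint qualification holds near the reference point with a single constant. We allow the constant to be unbounded. For generalized equations on $\mathbb R^n$, $n\ge2$, we assume only that its large values are $p$-integrable over the unit normal bundle of the solution set, where $0<p<\infty$. In the convex case this is equivalent to an $L^p$ form of calmness, and it implies Hölder metric subregularity of order $2p/(2p+n-1)$. If a mapping with $\alpha$-Hölder derivative is added to the convex multifunction, it implies the order $1-\frac{n-1}{(1+\alpha)p}$, provided that $p\ge(n-1)/\alpha$. Both orders and the threshold are optimal. For systems of $C^{1,\alpha}$ equations with at most one inequality, integrability with $p=(n-1)/\alpha$ characterizes ordinary metric subregularity. The proofs rest on two dimension-free estimates, one for convex problems in Banach spaces and one for perturbed problems in Hilbert spaces.

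**Key words.** metric subregularity, Hölder error bound, strong BCQ, coderivative, normal bundle, calmness

**AMS subject classifications.** 90C31, 90C25, 49J52, 49J53

## 1. Introduction

Consider real Banach spaces $X$ and $Y$, a closed convex set $A\subset X$, a point $b\in Y$, and the problem

$$\text{(GEC)}\qquad b\in F(x):=g(x)+G(x)\quad\text{subject to }x\in A.$$

Here $G:X\to2^Y$ has a closed convex graph, and $g:X\to Y$ has an $\alpha$-Hölder continuous derivative, $0<\alpha\le1$. We call (GEC) *convex* if $g=0$. Write $S$ for the solution set and
$$\varphi(x):=d(b,F(x))+d(x,A)$$
for the residual. Then (GEC) is *metrically subregular of order* $\mu$ at $a\in S$ if, for some $\tau>0$,
$$d(x,S)\le\tau\varphi(x)^\mu\quad\text{for all }x\text{ near }a.\tag{1.1}$$
When $\mu=1$ we omit the order and call the infimum of such $\tau$ the *modulus*.

For $u\in S$ put $K(u):=D^*F(u,b)(B_{Y^*})+N(A,u)\cap B_{X^*}$. A convex (GEC) satisfies the *strong basic constraint qualification* (strong BCQ) at $u$ with constant $\tau$ if
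$$N(S,u)\cap B_{X^*}\subset\tau K(u).\tag{1.2}$$
Let $\gamma(u)\in[0,\infty]$ be the infimum of these constants. Extending results for real-valued functions [2, 17], Zheng and Ng [18, Theorem 3.1] showed that a convex (GEC) is metrically subregular at $a$ if and only if $\gamma$ is bounded on the boundary of $S$ near $a$.

The constant in the strong BCQ has been expressed through end sets [7, 8]. The criterion has been extended to subsmooth and prox-regular data [8, 19, 20], and necessary conditions of this type are known for closed multifunctions between Asplund spaces [15]. These sufficient conditions all require one constant on a whole neighborhood. For differentiable convex systems over polyhedral or smooth cones, the Abadie condition at all nearby solutions is enough [9, 13], but then a common constant exists a posteriori. Hölder subregularity has been derived from slopes or coderivatives at points outside $S$ [11, 12], or from special structure such as polynomial data (see [16] and its references). We know of no earlier result that derives it from the integrability of an unbounded BCQ constant.

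In Section 3 we show what survives when (1.2) is known only along a net of normal rays. Theorem 3.1 treats convex problems in arbitrary Banach spaces, and the criterion of [18] is its case of zero mesh. Theorem 3.2 treats (GEC) when $X$ is a Hilbert space, with no regularity assumption on $S$.

In Section 4 we take $X=\mathbb R^n$, $n\ge2$, and introduce the $L^p$-BCQ. For $p=\infty$ it is equivalent to metric subregularity. For finite $p$ it is strictly weaker and has the following consequences.

| Problem | Range of $p$ | Order of subregularity |
|---|---|---|
| convex (GEC) | $p>0$ | $\dfrac{2p}{2p+n-1}$ |
| general (GEC) | $p\ge\dfrac{n-1}{\alpha}$ | $1-\dfrac{n-1}{(1+\alpha)p}$ |
| $C^{1,\alpha}$ equations and at most one $C^{1,\alpha}$ inequality | $p\ge\dfrac{n-1}{\alpha}$ | $1$ |

In the convex case we also characterize the $L^p$-BCQ by a calmness property, and we give a version for finite-dimensional solution sets in Banach spaces. Section 5 shows that the orders, the threshold $(n-1)/\alpha$, and the restriction to one inequality cannot be improved.

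## 2. Preliminaries

We write $B_X$ for the closed unit ball, $B(x,r)$ for an open ball, and $N$, $\partial$ for the normal cone and subdifferential of convex analysis. Throughout, $a\in S$ and $q:=1+\alpha$. We fix $\rho>0$ with
$$\|g(x)-g(u)-g'(u)(x-u)\|\le\rho\|x-u\|^q\qquad\forall x,u\in X.$$
The set $S$ is closed and is the zero set of $\varphi$.

For $u\in S$, the multifunction $F_u(x):=g(u)+g'(u)(x-u)+G(x)$ has a closed convex graph. The Fréchet coderivative of $F$ is given by
$$D^*F(u,b)(y^*)=\{x^*:(x^*,-y^*)\in N(\operatorname{Gr}F_u,(u,b))\}.$$
The function $\varphi_u(x):=d(b,F_u(x))+d(x,A)$ is convex, and
$$\varphi_u(x)-\rho\|x-u\|^q\le\varphi(x)\le\varphi_u(x)+\rho\|x-u\|^q.\tag{2.1}$$
The next lemma is the computation in [18, (3.7)].

**Lemma 2.1.** *For $u\in S$ one has $K(u)=\partial\varphi_u(u)$. In particular, $K(u)$ is closed, convex and contains $0$. If $\lambda>0$ and $x^*\in\lambda K(u)$, then*
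$$\langle x^*,x-u\rangle\le\lambda\varphi(x)+\lambda\rho\|x-u\|^q\qquad\forall x\in X.\tag{2.2}$$
*The last term can be omitted if (GEC) is convex.*

*Proof.* Let $\psi(x,y)$ equal $\|y-b\|+d(x,A)$ on $\operatorname{Gr}F_u$ and $+\infty$ elsewhere. Then $\varphi_u=\inf_y\psi(\cdot,y)$ and $\psi(u,b)=0$. Hence $x^*\in\partial\varphi_u(u)$ if and only if $(x^*,0)\in\partial\psi(u,b)$. By the sum rule,
$$\partial\psi(u,b)=(N(A,u)\cap B_{X^*})\times B_{Y^*}+N(\operatorname{Gr}F_u,(u,b)),$$
so this means $x^*\in K(u)$. Now (2.2) follows from (2.1), and $\varphi_u=\varphi$ in the convex case. ∎

We also use the following approximate projection result [18, Lemma 2.1].

**Lemma 2.2.** *Let $C\subset X$ be nonempty, closed and convex, let $z\notin C$, and let $0<\beta<1$. There are $u\in\operatorname{bd}C$ and a unit functional $x^*\in N(C,u)$ with*
$$\beta\|z-u\|<\min\{d(z,C),\langle x^*,z-u\rangle\}.$$

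## 3. Strong BCQ on nets and metric subregularity

For $\lambda>0$, let $Q_\lambda$ be the set of $z\in X$ for which there are sequences $s_k\in S$ and $x_k^*\in B_{X^*}\cap\lambda K(s_k)$ with
$$\|z-s_k\|\to d(z,S),\qquad\langle x_k^*,z-s_k\rangle\to d(z,S).\tag{3.1}$$
Thus the inclusion in (1.2) is required only for functionals that point from $S$ toward $z$. Clearly $S\subset Q_\lambda$. By (2.2),
$$d(z,S)\le\|z-x\|+\lambda\varphi(x)+\lambda\rho\big(\|z-x\|+d(z,S)\big)^q\qquad\forall z\in Q_\lambda,\ x\in X,\tag{3.2}$$
again without the last term in the convex case.

Let
$$\omega_X(t):=\sup\Big\{\tfrac12(\|v+w\|+\|v-w\|)-1:\|v\|=1,\ \|w\|\le t\Big\}$$
be the modulus of smoothness of $X$. It is continuous and satisfies $\omega_X(t)\le t$. In a Hilbert space, $\omega_X(t)\le t^2/2$.

**Theorem 3.1.** *Let (GEC) be convex, let $\lambda,\delta>0$, and put $h:=\sup_{z\in B(a,\delta)}d(z,Q_\lambda)$. Then*
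$$d(x,S)\le\lambda\varphi(x)+\delta\,\omega_X(2h/\delta)\qquad\forall x\in B(a,\delta/2).\tag{3.3}$$

*Proof.* Let $R:=\delta/2$ and $x\in B(a,R)\setminus S$. By separation, there is a unit functional $x^*$ with $\langle x^*,x-s\rangle\ge d(x,S)$ for all $s\in S$. Take a unit vector $v$ and a number $r>h$. Since $x+Rv\in B(a,\delta)$, there is $w$ with $\|w\|<r$ and $z:=x+Rv+w\in Q_\lambda$. By (3.2),
$$d(x,S)+\langle x^*,Rv+w\rangle\le d(z,S)\le\|Rv+w\|+\lambda\varphi(x).$$
On the other hand,
$$\|Rv+w\|+\langle x^*,Rv-w\rangle\le\|Rv+w\|+\|Rv-w\|\le2R+2R\,\omega_X(r/R).$$
Adding these inequalities gives
$$d(x,S)\le\lambda\varphi(x)+2R\,\omega_X(r/R)+2R(1-\langle x^*,v\rangle).$$
Let $\langle x^*,v\rangle\to1$ and $r\downarrow h$. ∎

*Remark 3.1.* Suppose that (1.2) holds on $\operatorname{bd}S\cap B(a,2\delta)$. Lemma 2.2 with $\beta\to1$ gives $B(a,\delta)\subset Q_\tau$. Thus $h=0$, and (3.3) becomes the sufficiency part of [18, Theorem 3.1] with the same constant. The necessity part is the inclusion $\partial d(\cdot,S)(u)\subset\tau\partial\varphi(u)$. The principle that a Euclidean net of mesh $h$ produces an error of order $h^2$ comes from the polytope approximations of Dudley [4] and of Bronshtein and Ivanov [1].

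The preceding proof tests a point at a fixed distance from $x$. Without convexity such a point may lie in $S$ and give no information. We therefore move outward through dyadic scales, using the normal found at one scale to place the test point at the next.

**Theorem 3.2.** *Let $X$ be a Hilbert space, $0<\theta\le\alpha$ and $c>0$. If $\theta=\alpha$, assume also that $160\rho c\le1$. Suppose that, for some $\delta,\bar r>0$,*
$$B(z,r)\cap Q_{cr^{-\theta}}\ne\emptyset\qquad\forall z\in B(a,\delta),\ r\in(0,\bar r).\tag{3.4}$$
*Then, for all $x$ near $a$,*
$$\varphi(x)\ge\frac{d(x,S)}{8c}\left(\frac{d(x,S)}{640\rho c}\right)^{\theta/(q-\theta)}.\tag{3.5}$$
*In particular, (GEC) is metrically subregular of order $1-\theta/q$ at $a$.*

*Proof.* Identify $X^*$ with $X$. Let $x\notin S$ be near $a$ and $d:=d(x,S)$. For $j\ge0$ put
$$r_j:=2^{j-2}d,\qquad\lambda_j:=cr_j^{-\theta},\qquad\kappa_j:=2\rho\lambda_j,\qquad\varepsilon_j:=\kappa_jr_j^q=2\rho c\,r_j^{q-\theta}.$$
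Since $q-\theta\ge1$, we have $\varepsilon_{j+1}\ge2\varepsilon_j$. For small $d$,
$$320\varepsilon_0=160\rho c\,(d/4)^{\alpha-\theta}d\le d.$$
Let $J$ be the largest index with $320\varepsilon_J\le d$.

We shall apply (3.4) only with radii $r_j\le r_J$, and only with centers whose distance from $x$ is at most
$$r_j^2/(4\varepsilon_j)\le r_J^{1-\alpha+\theta}/(8\rho c).$$
As $r_J^{q-\theta}\le d/(640\rho c)$, all these balls are admissible when $x$ is close enough to $a$.

We claim that for each $j\le J$ there are $u_j\in S$ and $e_j\in B_X\cap\lambda_jK(u_j)$ with
$$\langle e_j,x-u_j\rangle-\kappa_j\|x-u_j\|^q\ge\frac d2-80\varepsilon_j.\tag{3.6}$$

For $j=0$, choose $z\in B(x,d/4)\cap Q_{\lambda_0}$. Then $3d/4<d(z,S)<5d/4$. By (3.1) there are $u_0\in S$ and $e_0\in B_X\cap\lambda_0K(u_0)$ with $\langle e_0,z-u_0\rangle>3d/4$ and $\|z-u_0\|<5d/4$. Hence $\langle e_0,x-u_0\rangle>d/2$ and $\|x-u_0\|<6r_0$. Since $6^q\le36$, (3.6) follows.

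Let $1\le j\le J$, and assume the claim for $j-1$. Write
$$e:=e_{j-1},\quad\kappa:=\kappa_{j-1},\quad r:=r_j,\quad D:=\frac d2-80\varepsilon_{j-1},\quad E:=\kappa r^q,\quad R:=\frac{r^2}{4E}.$$
Then $\varepsilon_j\le E\le2\varepsilon_j$, and
$$40E\le d/4\le D\le d/2\le r,\qquad3r\le R.\tag{3.7}$$
Since $q\le2$, we also have
$$\kappa\|w\|^q\le E\Big(1+\frac{\|w\|^2}{r^2}\Big)=E+\frac{\|w\|^2}{4R}\qquad\forall w\in X.\tag{3.8}$$

For $s\in S$, (2.2) gives
$$\langle e,s-u_{j-1}\rangle\le\tfrac\kappa2\|s-u_{j-1}\|^q\le\kappa\|x-s\|^q+\kappa\|x-u_{j-1}\|^q.$$
Together with the induction hypothesis and (3.8), this yields
$$\langle e,x-s\rangle\ge D-E-\frac{\|x-s\|^2}{4R}\qquad\forall s\in S.\tag{3.9}$$

By (3.4), choose $z=x+Re+\zeta\in Q_{\lambda_j}$ with $\|\zeta\|<r$. Let $s\in S$ and $w:=x-s$. Using (3.9), the bound $\langle\zeta,w\rangle\ge-r^2-\|w\|^2/4$, and $r^2=4RE$, we obtain
$$\langle z-s,w\rangle=\|w\|^2+R\langle e,w\rangle+\langle\zeta,w\rangle\ge R(D-5E)+\tfrac12\|w\|^2.\tag{3.10}$$
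The right side is positive, so $z\notin S$. Thus $t:=d(z,S)$ satisfies
$$0<t\le d+R+r\le R+3r\le2R.$$
By (3.7), (3.8) and $\kappa\ge\kappa_j$,
$$\frac{R(D-5E)}t\ge(D-5E)\Big(1-\frac{12E}r\Big)\ge D-17E,\qquad\frac{\|w\|^2}{2t}\ge\kappa_j\|w\|^q-E.$$
Dividing (3.10) by $t$ therefore gives
$$\Big\langle\frac{z-s}t,x-s\Big\rangle-\kappa_j\|x-s\|^q\ge D-18E\qquad\forall s\in S.\tag{3.11}$$

Take $s_k$ and $x_k^*$ as in (3.1) for this $z$ and $\lambda=\lambda_j$. The sequence $(s_k)$ is bounded, and
$$\Big\|x_k^*-\frac{z-s_k}t\Big\|^2\le1-\frac2t\langle x_k^*,z-s_k\rangle+\frac{\|z-s_k\|^2}{t^2}\to0.$$
Set $(u_j,e_j):=(s_k,x_k^*)$ with $k$ large. By (3.11), the left side of (3.6) is at least
$$D-19E\ge d/2-40\varepsilon_j-38\varepsilon_j.$$
This proves the claim.

Finally, (2.2) and (3.6) with $j=J$ give $\lambda_J\varphi(x)\ge d/4$, that is, $\varphi(x)\ge d\,r_J^\theta/(4c)$. The maximality of $J$ gives $(2r_J)^{q-\theta}>d/(640\rho c)$. These two inequalities imply (3.5). ∎

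## 4. $L^p$-BCQ, Hölder metric subregularity and calmness

In this section, except in Corollary 4.1, $X=\mathbb R^n$ with Euclidean norm $|\cdot|$, where $n\ge2$. The Banach space $Y$ is arbitrary. Put $m:=n-1$, and let $\mathcal H^m$ denote Hausdorff measure without normalizing factor.

The unit normal bundle of $S$ is the $F_\sigma$ set
$$\mathcal N:=\{(u,\nu)\in S\times\mathbb R^n:|\nu|=1,\ d(u+t\nu,S)=t\text{ for some }t>0\}.$$
For $(u,\nu)\in\mathcal N$ and such a $t$,
$$d(x,S)\ge t-|u+t\nu-x|=\langle\nu,x-u\rangle+o(|x-u|)\quad\text{as }x\to u.\tag{4.1}$$
Define the BCQ constant in the direction $\nu$ by
$$\Lambda(u,\nu):=\inf\{\lambda>0:\nu\in\lambda K(u)\}\in[0,\infty].$$
In the convex case, $\gamma(u)=\sup_\nu\Lambda(u,\nu)$ for $u\in\operatorname{bd}S$. By Lemma 2.1, for $\lambda>0$,
$$\Lambda(u,\nu)\le\lambda\iff\nu\in\lambda K(u)\iff\langle\nu,x-u\rangle\le\lambda\varphi_u(x)\ \ \forall x.\tag{4.2}$$
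For fixed $x$, the function $u\mapsto\varphi_u(x)$ is continuous or identically $+\infty$. Hence $\Lambda$ is lower semicontinuous. Put
$$\mathcal N_\delta:=\{(u,\nu)\in\mathcal N:|u-a|<\delta\},\qquad\mathcal E(\lambda,\delta):=\mathcal N_\delta\cap\{\Lambda>\lambda\}.$$

For $0<p\le\infty$, we say that (GEC) has the **$L^p$-BCQ** at $a$ if
$$\Lambda\in L^p(\mathcal E(\lambda,\delta),\mathcal H^m)\quad\text{for some }\lambda,\delta>0.$$
This condition weakens as $p$ decreases. It allows $\Lambda$ to be infinite on a null set, so even the ordinary BCQ may fail at $a$.

The following lemma links the $L^p$-BCQ to Section 3. Bounding a contact set from below in this way is the idea behind the Alexandrov–Bakelman–Pucci estimate (see [3]).

**Lemma 4.1.** *There is a constant $C_n$ with the following property. If $0<\delta\le1$, $z\in B(a,\delta/4)$, $0<r\le\delta/4$ and $B(z,r)\cap Q_\lambda=\emptyset$, then*
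$$r^m\le C_n\mathcal H^m(\mathcal E(\lambda,\delta)).$$

*Proof.* Each $x\in B(z,r)$ lies outside $S$. Choosing a nearest point $u\in S$, write $x=u+t\nu$ with $(u,\nu)\in\mathcal N_\delta$ and $0<t<1$. Since $x\notin Q_\lambda$, (4.2) shows that $(u,\nu)\in\mathcal E(\lambda,\delta)$.

Cover $\mathcal E(\lambda,\delta)$ by countably many nonempty sets $U_i\subset\mathcal N$ of diameters $d_i$, and pick $(u_i,\nu_i)\in U_i$. If $(u,\nu)\in U_i$, then $x$ is within $2d_i$ of the line $u_i+\mathbb R\nu_i$. So cylinders of radii $2d_i$ cover $B(z,r)$. Writing $v_k$ for the volume of the unit ball of $\mathbb R^k$, we get
$$v_nr^n\le\sum_i2r\,v_m(2d_i)^m.$$
The assertion follows with $C_n=2^nv_m/v_n$. ∎

Our main result is the following.

**Theorem 4.1.**

(i) *If (GEC) is convex and has the $L^p$-BCQ at $a$, where $0<p<\infty$, then it is metrically subregular at $a$ of order $2p/(2p+n-1)$.*

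(ii) *If (GEC) has the $L^p$-BCQ at $a$, where $(n-1)/\alpha\le p<\infty$, then it is metrically subregular at $a$ of order*
$$\mu=1-\frac{n-1}{(1+\alpha)p}.$$
*In fact, (1.1) holds for every $\tau>0$, on a neighborhood depending on $\tau$.*

(iii) *(GEC) is metrically subregular at $a$ if and only if it has the $L^\infty$-BCQ at $a$. The modulus equals $\lim_{\delta\downarrow0}\|\Lambda\|_{L^\infty(\mathcal N_\delta)}$.*

*Proof.* Assume the $L^p$-BCQ with $p<\infty$ and some $\delta\le1$, and put $\theta:=m/p$. By dominated convergence,
$$\lambda^p\,\mathcal H^m(\mathcal E(\lambda,\delta))\le\int_{\mathcal E(\lambda,\delta)}\Lambda^p\,d\mathcal H^m\to0\quad\text{as }\lambda\to\infty.$$
Hence $\mathcal H^m(\mathcal E(cr^{-\theta},\delta))=o(r^m)$ as $r\downarrow0$, for every $c>0$. By Lemma 4.1, condition (3.4) holds for every $c>0$, with $\delta/4$ in place of $\delta$ and with $\bar r$ depending on $c$.

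(i) Take $c=1$. Theorem 3.1 gives
$$d(x,S)\le r^{-\theta}\varphi(x)+8r^2/\delta\qquad\forall x\in B(a,\delta/8),\ r\in(0,\bar r).$$
If $0<\varphi(x)<\bar r^{\,2+\theta}$, the choice $r=\varphi(x)^{1/(2+\theta)}$ gives
$$d(x,S)\le(1+8/\delta)\varphi(x)^{2/(2+\theta)}.$$
Larger values of $\varphi(x)$ are covered by increasing the constant, since $d(x,S)\le\delta$. Finally, $2/(2+\theta)=2p/(2p+m)$.

(ii) Here $\theta\le\alpha$, so Theorem 3.2 applies for all small $c$. The coefficient of $d(x,S)^{1/\mu}$ in (3.5) tends to infinity as $c\downarrow0$.

(iii) Let $\lambda$ exceed the stated limit. Then $\mathcal E(\lambda,\delta)$ is null for some $\delta\le1$, and Lemma 4.1 shows that every $x\in B(a,\delta/4)$ is a limit of points of $Q_\lambda$. Letting $z\to x$ in (3.2), we get
$$\big(1-\lambda\rho\,d(x,S)^\alpha\big)d(x,S)\le\lambda\varphi(x).$$
So the modulus is at most $\lambda$.

Conversely, suppose that $d(\cdot,S)\le\tau\varphi$ on $B(a,\delta)$, and let $(u,\nu)\in\mathcal N_\delta$. By (4.1) and (2.1),
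$$\langle\nu,x-u\rangle\le\tau\varphi_u(x)+o(|x-u|).$$
Since $\varphi_u$ is convex, $\nu\in\tau\partial\varphi_u(u)$. Thus $\Lambda\le\tau$ on $\mathcal N_\delta$. ∎

*Remark 4.1.* Part (iii) is an almost-everywhere form of the known criteria [8, 18, 19], included as the endpoint of the scale. For $\alpha=1$, inequality (2.2) says that $2\rho\Lambda(u,\nu)$ bounds the curvature of a ball touching $S$ from outside at $u$. Part (ii) is therefore related in spirit to the work of Kolasiński, Strzelecki and von der Mosel [10], where integrability of tangent-point curvature with exponent above the dimension forces regularity of a submanifold. Here the bound is one-sided and $S$ need not be a manifold.

For convex problems the $L^p$-BCQ has an exact primal meaning for every $p$. Let $S_t:=\{x:\varphi(x)\le t\}$. The next result says that $t\mapsto S_t$ is calm at $0$ when sets are compared through the $L^p$ distance of their distance functions. For the related $L^p$ distances of support functions, see Vitale [14].

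**Theorem 4.2.** *Let (GEC) be convex and $0<p\le\infty$. Then (GEC) has the $L^p$-BCQ at $a$ if and only if there are $\tau,\delta>0$ with*
$$\|d(\cdot,S)-d(\cdot,S_t)\|_{L^p(B(a,\delta))}\le\tau t\qquad\forall t>0.\tag{4.3}$$

*Proof.* For each $z$, the function $t\mapsto d(z,S_t)$ is convex on $[0,\infty)$. Hence the nonnegative quotient $(d(z,S)-d(z,S_t))/t$ increases to a limit $\Delta(z)$ as $t\downarrow0$. By monotone convergence, (4.3) holds for some $\tau$ if and only if $\Delta\in L^p(B(a,\delta))$.

Clearly $\Delta=0$ on $S$. Let $z=u+s\nu$ with $(u,\nu)\in\mathcal N$ and $s>0$, and let $\lambda>0$. The inequality $\Delta(z)\le\lambda$ means that
$$d(z,S)\le|z-x|+\lambda\varphi(x)\qquad\forall x.$$
Equivalently, $u$ minimizes $|z-\cdot|+\lambda\varphi$, that is, $\nu\in\lambda K(u)$. Thus
$$\Delta(u+s\nu)=\Lambda(u,\nu).\tag{4.4}$$

For $0<s\le1$, the map $\Phi_s(u,\nu):=u+s\nu$ is a $2$-Lipschitz bijection of $\mathcal N$ onto $\{d(\cdot,S)=s\}$. Its inverse is $(1+1/s)$-Lipschitz, because the projection $P_S$ and $I-P_S$ are nonexpansive. Fix $\delta\le1$ and, for a Borel set $W\subset\mathcal N$, let $U(W):=\bigcup_{0<s<\delta}\Phi_s(W)$.

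Since $|\nabla d(\cdot,S)|=1$ outside $S$, the coarea formula [5] shows that the volume of $U(W)$ is a constant multiple of $\int_0^\delta\mathcal H^m(\Phi_s(W))\,ds$. It therefore lies between two positive multiples of $\mathcal H^m(W)$, with factors independent of $W$. Moreover,
$$B(a,\delta)\setminus S\subset U(\mathcal N_\delta)\subset B(a,2\delta).\tag{4.5}$$
In particular, $\mathcal H^m(\mathcal N_\delta)<\infty$, so the $L^p$-BCQ means that $\Lambda\in L^p(\mathcal N_\delta)$ for some $\delta$. The result now follows from (4.4) and (4.5). ∎

In the convex case the ambient dimension can be replaced by the dimension of $S$, if $\gamma$ is used in place of $\Lambda$.

**Corollary 4.1.** *Let $X$ be a Banach space and let (GEC) be convex. Suppose that $S$ has finite dimension $k\ge2$ and that $a$ is in its relative boundary. Form $\mathcal N_\delta$ inside the affine hull of $S$, using a Euclidean norm. If $(u,\nu)\mapsto\gamma(u)$ has a majorant in $L^p(\mathcal N_\delta,\mathcal H^{k-1})$ for some $\delta>0$ and $0<p<\infty$, then (GEC) is metrically subregular at $a$ of order $2p/(2p+k-1)$.*

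*Proof.* Assume $a=0$, put $L:=\operatorname{span}S$, and scale the Euclidean norm so that $|\cdot|\le\|\cdot\|$ on $L$. The function
$$f(x):=\inf_{x'\in X}\{\varphi(x')+\|x-x'\|\}$$
is convex, nonnegative and Lipschitz. Its zero set is $S$, because $A$ and $\operatorname{Gr}G$ are closed.

Given $(u,\nu)\in\mathcal N_\delta$, extend $\langle\nu,\cdot\rangle$ from $L$ to some $x^*\in B_{X^*}$. Then $x^*\in N(S,u)$. For $\lambda>\max\{\gamma(u),1\}$, Lemma 2.1 gives $\langle x^*,x-u\rangle\le\lambda f(x)$ for all $x$. So the inequality $f\le0$ on $L$ has the $L^p$-BCQ at $0$. By Theorem 4.1(i), $d(\cdot,S)\le Cf^\mu$ near $0$ in $L$, where $\mu=2p/(2p+k-1)$.

By (4.5), applied in $L$, the set $\mathcal N_\delta$ has positive measure. Hence $\gamma(u_0)<\lambda_0<\infty$ for some $u_0\in S$ and some $\lambda_0$. The annihilator of $L$ lies in $N(S,u_0)$, so $d(x,L)\le\lambda_0\varphi(x)$ for all $x\in X$. If $x_L$ is a nearest point to $x$ in $L$, then $\|x_L\|\le2\|x\|$ and $f(x_L)\le(1+\lambda_0)\varphi(x)$. Thus, near $0$,
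$$d(x,S)\le\lambda_0\varphi(x)+C(1+\lambda_0)^\mu\varphi(x)^\mu.$$
This implies the assertion, since only points with $\varphi(x)\le1$ need to be considered. ∎

For some systems, integrability improves itself to boundedness, and the full linear estimate follows. A similar effect is known in elasticity: Healey and Krömer [6] obtain a positive lower bound for a Hölder continuous Jacobian from the integrability of a negative power. No rank condition is assumed below.

**Theorem 4.3.** *Let $Y_0$ be a Banach space, and let $g_0:\mathbb R^n\to Y_0$ and $g_1:\mathbb R^n\to\mathbb R$ have $\alpha$-Hölder derivatives. The system*
$$g_0(x)=0,\qquad g_1(x)\le0$$
*is metrically subregular at a solution $a$ if and only if it has the $L^{(n-1)/\alpha}$-BCQ at $a$.*

Here $A=\mathbb R^n$, $b=0$, $g=(g_0,g_1)$, $G\equiv\{0\}\times\mathbb R_+$, and $Y_0\times\mathbb R$ carries the sum norm. Pure equations correspond to $g_1\equiv-1$.

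*Proof.* Necessity follows from Theorem 4.1(iii). For sufficiency, note that the $L^{m/\alpha}$-BCQ holds at every $u\in S$ near $a$. For each such $u$, Theorem 4.1(ii) gives
$$d(x,S)^q/\varphi(x)\to0\quad\text{as }x\to u,\ x\notin S.\tag{4.6}$$

We first prove a claim. For each $M\ge\rho$ there are $\sigma_M>0$ and a neighborhood $V_M$ of $a$ such that, whenever $u\in S\cap V_M$, $|v|=1$ and $\sigma>0$ satisfy
$$\sigma\langle v,s-u\rangle\le M|s-u|^q\ \ \forall s\in S,\qquad\varphi_u(u+tv)\le\sigma t\ \ \forall t>0,\tag{4.7}$$
one has $\sigma\ge\sigma_M$.

Indeed, define $t$ by $\sigma=8Mt^\alpha$ and put $x:=u+tv$. A point $s\in S$ with $|s-x|<t/2$ would give
$$\sigma t/2<\sigma\langle v,s-u\rangle\le M(2t)^q\le\sigma t/2.$$
Hence $d(x,S)\ge t/2$. By (2.1),
$$\varphi(x)\le9Mt^q\le36M\,d(x,S)^q.$$
By (4.6) at $a$, this forces $|x-a|\ge\eta$ for some $\eta>0$ independent of $u,v,\sigma$. If $|u-a|<\eta/2$, then $t>\eta/2$, which proves the claim.

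Now let $u\in S$ be near $a$. Put $T:=g_0'(u)$, and let $P$ be the orthogonal projection onto $(\ker T)^\perp$. If $T\ne0$, let $\sigma>0$ be the minimum of $\|Tv\|$ over unit vectors in $(\ker T)^\perp$. Choose a minimizer $v$, with its sign such that $g_1'(u)v\le0$. For $s\in S$,
$$\sigma\langle v,s-u\rangle\le\sigma|P(s-u)|\le\|T(s-u)\|\le\rho|s-u|^q.$$
Also $\varphi_u(u+tv)=\sigma t$, so (4.7) holds with $M=\rho$. Therefore
$$\|Th\|\ge\sigma_\rho|Ph|\qquad\forall h\in\mathbb R^n,\tag{4.8}$$
which is trivially true if $T=0$ as well.

Put $w:=(I-P)\nabla g_1(u)$ if $g_1(u)=0$, and $w:=0$ otherwise. Let $\ell$ bound $|\nabla g_1|$ near $a$, and set $M_0:=1+\ell/\sigma_\rho$ and $M:=M_0\rho$. By (4.8),
$$\langle w,h\rangle\le M_0\varphi_u(u+h)\qquad\forall h.\tag{4.9}$$
If $w\ne0$, then (4.7) holds with $\sigma=|w|$ and $v=w/|w|$. Its first part follows from (4.9) and (2.1), and its second from $Tv=0$ and $g_1'(u)v=|w|$. So either $w=0$ or $|w|\ge\sigma_M$.

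Let $C:=\{v\in\ker T:\langle w,v\rangle\le0\}$ and $(u,\nu)\in\mathcal N$. For $v\in C$ and small $t>0$ we have $\varphi_u(u+tv)=0$, so $\varphi(u+tv)=O(t^q)$. Then (4.6) gives $d(u+tv,S)=o(t)$, and (4.1) gives $\langle\nu,v\rangle\le0$. Consequently, for every $h$,
$$\langle\nu,h\rangle\le d(h,C)\le|Ph|+\frac{\max\{\langle w,h\rangle,0\}}{\sigma_M}\le\Big(\frac1{\sigma_\rho}+\frac{M_0}{\sigma_M}\Big)\varphi_u(u+h).$$
By (4.2), $\Lambda$ is bounded on some $\mathcal N_\delta$. Theorem 4.1(iii) completes the proof. ∎

## 5. Sharpness of the exponents

In the following examples $A=\mathbb R^n$, $n\ge2$ and $b=0$. The first shows that the order in Theorem 4.1(i) is optimal, even if the strong BCQ holds at every solution.

**Example 5.1.** Let $0<p<\infty$ and $0<\beta<m/p$, and fix a unit vector $a$. On the unit sphere put $w(v):=|v-a|^\beta$ for $v\ne a$, and $w(a):=1$. Consider the convex inequality
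$$f(x):=\sup_{|v|=1}w(v)(\langle v,x\rangle-1)\le0,$$
that is, $g=0$ and $G(x)=[f(x),\infty)$. Then $S$ is the closed unit ball, and $w(v)v\in K(v)$ for $|v|=1$. So $\gamma(v)=\Lambda(v,v)\le1/w(v)$, which is finite everywhere and $p$-integrable.

Let $e\perp a$ be a unit vector and $x_s:=a+se$, $s>0$. For $|v|=1$,
$$\langle v,x_s\rangle-1\le s|v-a|-\tfrac12|v-a|^2.$$
The right side is at most $s^2/2$, and it is positive only if $0<|v-a|<2s$. Hence $\varphi(x_s)\le(2s)^\beta s^2/2$, whereas $d(x_s,S)\sim s^2/2$ as $s\downarrow0$. No order above $2/(2+\beta)$ is possible. This bound tends to $2p/(2p+m)$ as $\beta\uparrow m/p$.

From now on $a=0$ and $x=(\xi,t)\in\mathbb R^m\times\mathbb R$, and $e_n$ is the last coordinate vector. The next example shows that the order in Theorem 4.1(ii) is optimal.

**Example 5.2.** Let $m/\alpha\le p<\infty$ and $0<\beta<m/p$. Let $Y$ be the space of continuous functions on the closed unit ball of $\mathbb R^m$, and let $G(x)$ be its cone of nonnegative functions. Put
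$$g(\xi,t)(\eta):=|\eta|^\beta t-|\xi-\eta|^q.$$
Then $g'$ is $\alpha$-Hölder and $\varphi(x)=\max\{0,\max_\eta g(x)(\eta)\}$.

Near the origin, $S$ coincides with $\{t\le0\}$. Indeed, for $t>0$ a positive value is obtained with $\eta=\xi$ if $\xi\ne0$, and with a small $\eta\ne0$ if $\xi=0$. Linearizing the component $\eta=\xi$ at $(\xi,0)$ gives $\Lambda((\xi,0),e_n)\le|\xi|^{-\beta}$. Thus the $L^p$-BCQ holds.

On the other hand, $g(0,t)(\eta)>0$ requires $|\eta|<t^{1/(q-\beta)}$. So $\varphi(0,t)\le t^{q/(q-\beta)}$, while $d((0,t),S)=t$ for small $t>0$. No order above $1-\beta/q$ is possible. This bound tends to $1-m/(qp)$ as $\beta\uparrow m/p$.

Below the threshold, no error bound of any prescribed form is guaranteed, even for one equation.

**Example 5.3.** Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish only at $0$. Define an odd function $\chi$ by
$$\chi(t):=\int_0^t\!\int_0^s\min\{\psi(r),e^{-r}\}\,dr\,ds\qquad(t\ge0).$$
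Its derivative is bounded and Lipschitz, $\chi'(0)=0$, and $0<\chi(t)\le t^2\psi(t)$ for $t>0$. Consider the equation
$$g(x):=t|\xi|^2|x|^{\alpha-2}+\chi(t)=0,$$
with $g(0):=0$. The first term is positively homogeneous of degree $1+\alpha$ and smooth away from the origin. Hence $g'$ is $\alpha$-Hölder.

Here $S=\{t=0\}$ and $\Lambda((\xi,0),\pm e_n)=|\xi|^{-\alpha}$. The $L^p$-BCQ therefore holds for every $p<m/\alpha$. But $\varphi(0,t)\le t^2\psi(t)$ for $t>0$, so no estimate $\psi(d(x,S))\le\tau\varphi(x)$ holds near $0$. Thus the threshold in Theorems 4.1(ii) and 4.3 is exact.

Theorem 4.3 fails for two inequalities, whichever finite exponent is used.

**Example 5.4.** Let $W\subset\mathbb R^m$ be the union of the open balls with centers $2^{-k}e_1$ and radii $2^{-k^2-2}$, $k\ge1$. Choose a $C^\infty$ function $\zeta\ge0$ that is positive exactly on $W$. Consider
$$t-\zeta(\xi)\le0,\qquad\frac{t|x|^2}{1+|x|^2}\le0,$$
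with the sum norm on $\mathbb R^2$. Then $S=\{t\le0\}$. For $\xi\notin W$ the first constraint is active at $(\xi,0)$, and $\Lambda((\xi,0),e_n)\le1$. For $\xi\in W$ it is inactive, and $\Lambda((\xi,0),e_n)=1+|\xi|^{-2}$.

Since $\sum_k2^{2pk-mk^2}<\infty$, the $L^p$-BCQ holds for every finite $p$. The $L^\infty$-BCQ fails, so by Theorem 4.1(iii) the system is not metrically subregular at $0$.

*Remark 5.1.* In Theorem 4.1(ii), the measure on the normal bundle cannot be replaced by surface measure on $\operatorname{bd}S$. Take $n=2$, $\alpha=1$ and $\chi$ as in Example 5.3, and consider
$$t\le\xi^2,\qquad-t\le\xi^2,\qquad\chi(-\xi)\le0.$$
Then $\Lambda\le1$ at every boundary point other than the origin. Yet $d((-s,0),S)=s$ and $\varphi(-s,0)=\chi(s)$ for $s>0$. The normal bundle detects this failure because the normals at the cusp form a set of positive measure.
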